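# Counting Unseen Species in Binary Hierarchical Decompositions from Few Random Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering can be built for all the sequences in a sample even when the species of only a few are known. Without a tree, estimating the number of species among $n$ sequences to within a small constant fraction of $n$ takes order $n/\log n$ random annotations. We determine how much a tree helps.

Suppose each leaf is annotated independently with probability $m/n$, where $1\le m\le n/(C_0\ln n)$ and $C_0$ is an absolute constant. Suppose also that the species lie within variation of information $\delta$ of a clustering in which at most $\kappa\ge1$ clusters cross any edge. On every sufficiently large binary tree, the minimax error in the number of species is

$$\Theta\big(n\min\{1,\ \kappa/\rho^2+\delta\}\big),\qquad \rho=\frac{\ln n}{\ln(n/(m\ln n))}.$$

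A polynomial-time estimator attains this error without knowing $\kappa$ or $\delta$.

Now fix a small $\varepsilon$, and suppose that the species span disjoint subtrees. Error $\varepsilon n$ then takes $n^{1-\Theta(\sqrt\varepsilon)}$ annotations. With at most $K$ such species, estimating Shannon diversity to within $\varepsilon$ takes $K\exp(-\Theta((\varepsilon\ln^2K)^{1/3}))$ annotations on the worst tree, for large $K$.

## 1. Introduction

Studies of microbial diversity often arrange sequences in a tree and then ask how many species the tree contains. Navlakha et al. [7] proposed using the known species of a few leaves to answer this question. Their method, VI-Cut, selects the cut of the tree closest to these annotations in variation of information (VI). In a sample with 49 species, it reported between 42 and 47, although the annotations covered only 36 on average. The tree evidently carries information about species that were never annotated. We ask how much:

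**Problem 1 (Counting Species).** *Given a hierarchical decomposition and the species of a random subset of its leaves, estimate the number of species among all the leaves.*

**Problem 2 (Estimating Diversity).** *From the same data, estimate the Shannon entropy of the species abundances.*

The answers depend on how the species sit in the tree. In the ideal case they form a *node-cut*: each species is a clade, consisting of all the leaves below some node. This fails as soon as one species is nested inside another. A weaker assumption is that the species are *connected*, meaning that they span disjoint subtrees. These are the clusterings obtained by deleting edges, as in tree snipping [1]. More generally, several species may share an edge, and some sequences may be misplaced.

**Our contributions.** We find the minimax error for Problem 1, up to absolute constants, in terms of the number $m$ of annotations, the number $\kappa$ of species sharing an edge, and the misfit $\delta$ (Theorem 1). The result covers $m\le n/(C_0\ln n)$, a range in which annotations alone leave an error of order $n$. Both bounds hold on each large binary tree, whether balanced or not.

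**Improvement in counting species.** For connected species and any small fixed accuracy, the tree saves a polynomial factor over the best method that ignores it. At the top of the range of $m$, the error is $o(n)$ exactly when $\kappa=o(\log^2n)$ and $\delta=o(1)$.

**Improvement in estimating diversity.** For at most $K$ connected species and small fixed accuracy, the number of annotations needed is $K\exp(-\Theta(\log^{2/3}K))$ (Theorem 3). This is smaller than $K$ divided by any power of $\log K$, yet larger than $K^{1-c}$ for every $c>0$. For clades it is $\Theta(\sqrt K)$.

### 1.1 Related work: estimating the unseen

Without side information, and at small fixed accuracy, the two problems need $\Theta(n/\log n)$ and $\Theta(K/\log K)$ samples [4, 12, 14, 15]. A sample of size $m$ predicts the number of species in a sample of size at most of order $m\log m$ [8]. We use two tools from this literature: unbiased estimation of Chebyshev polynomials [16], and lower bounds by moment matching [9, 12, 16]. Our moment-matching weights adapt Špalek's dual polynomial for the OR function [11].

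Two lines of work are closest to ours. Eden et al. [2] assume an oracle that gives the abundance of each sampled species to within a constant factor. Using a separate Chebyshev estimator for each abundance range, they obtain sample complexity $n^{1-\Theta(1/\log(1/\varepsilon))}$. A tree provides no such oracle, since any set of leaves can be a connected species if all other leaves are singletons.

Frank [3] and Klusowski and Wu [5] count the components of a graph from a sampled induced subgraph. For forests of bounded degree, the sample complexity is of order $\sqrt n$. An exact node-cut gives a forest of paths, so the case $\delta=0$ of Theorem 2 is essentially theirs. We include it for comparison and for use in Theorem 3. That reduction is unavailable for connected species, whose leaves need not be consecutive.

Vitale et al. [13] study the different task of recovering a cut from actively chosen queries. We know of no earlier minimax rates for Problems 1 and 2 with connected species or shared edges.

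## 2. Methods

### 2.1 Measuring how well a tree fits the species

Let $T$ be a rooted binary tree with $n$ leaves, and let $D$ be the partition of its leaves into species. Write $k(D)$ for the number of species and

$$H(D)=-\sum_{d\in D}\frac{|d|}{n}\ln\frac{|d|}{n}.$$

Each leaf belongs to the annotated set $A$ independently with probability $p=\min\{1,m/n\}$. An estimator sees $T$, $p$, $A$ and the restriction of $D$ to $A$. It may be randomized, so it can always lower $p$ by discarding annotations.

**Definition 1 (width).** *A species crosses an edge if it has leaves on both sides of that edge. The width of $D$ is the largest number of species crossing one edge.*

Because all degrees are at most three, edge-disjoint spanning subtrees of species are also vertex-disjoint. Thus the species are connected exactly when the width is at most one.

Let $D(x)$ be the species of leaf $x$. The VI distance [6] is

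$$VI(D,D')=\frac1n\sum_x\ln\frac{|D(x)|\,|D'(x)|}{|D(x)\cap D'(x)|^2}.$$

**Lemma 1.** *If $VI(D,D')\le\delta$, then $D$ and $D'$ agree after deleting a set $F$ of at most $2\delta n$ leaves.*

*Proof.* Call a cell $d\cap d'$ good if it contains more than half of both $d$ and $d'$. Each class of either partition contains at most one good cell, so the partitions agree on the union of the good cells. Every other leaf contributes at least $\ln2$ to the sum, and no leaf contributes negatively. □

### 2.2 Reducing the count to local questions

A *piece* is a connected subtree of $T$. Its size is the number of leaves of $T$ that it contains.

Every piece of size $N\ge2$ has an edge with at least $N/3$ leaves on each side. Otherwise, direct every edge away from its side with fewer than $N/3$ leaves, and take a sink. If the sink is internal in $T$, its at most three branches hold fewer than $N$ leaves in total. If it is a leaf of $T$, then $N<1+N/3$. Both are impossible.

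Starting from $T$, delete such edges recursively until all pieces have size one. Each *split* $v$ divides a piece of size $N_v$ into sides $L_v$ and $R_v$. Sizes shrink by a factor of at least $3/2$ at each step, so pieces with sizes in $(x,3x/2]$ are disjoint. Hence

$$\#\{v:x<N_v\le 3x/2\}\le n/x\qquad(x>0).\tag{1}$$

Let $c_v$ be the number of species that meet both $L_v$ and $R_v$. They all cross the deleted edge, so $c_v$ is at most the width. A species with $s$ leaves is counted at exactly $s-1$ splits. Therefore

$$k(D)=n-\sum_vc_v.\tag{2}$$

### 2.3 Estimating the species shared across a split

Fix a real parameter $J\ge1$ with $Jp\le1$. We ignore splits larger than $J^2$. For a split of size $N\le J^2$, put

$$u=(J^2/N)^{1/4},\qquad \ell=\lceil u\sqrt N\rceil,\qquad \phi_v(s)=1-\frac{\mathrm{Ch}_\ell(1+2(1-s)/N)}{\mathrm{Ch}_\ell(1+2/N)},$$

where $\mathrm{Ch}_\ell$ is the Chebyshev polynomial of degree $\ell$. Then $\phi_v(0)=0$, and $\phi_v$ approximates $1$ on $[1,N]$. With $\Delta$ denoting the forward difference, define

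$$g_v(X)=\sum_{i=1}^{\min\{\ell,N\}}\Delta^i\phi_v(0)\binom Xi p^{-i}.$$

The estimator is

$$\hat k=n-\sum_{v:\,N_v\le J^2}\ \sum_{d\in D} g_v(|d\cap L_v\cap A|)\,g_v(|d\cap R_v\cap A|),\tag{3}$$

clipped to $[1,n]$. Since $g_v(0)=0$, only observed species enter the sum, and it can be evaluated in polynomial time.

The product in (3) vanishes for a species confined to one side. However many species a piece contains, only the $c_v$ shared ones cause bias. The degrees are chosen so that the numerous small splits are estimated much more accurately than the rare large ones.

**Proposition 1.** *For every $D$,*

$$\mathbb E|\hat k-k(D)|\le 6\sum_vc_v\,e^{-(J^2/N_v)^{1/4}}+\sqrt n\Big(\frac e{Jp}\Big)^{19J}.\tag{4}$$

*If $D$ is within VI distance $\delta$ of a partition of width at most $\kappa$, the first term is at most $C_1n(\kappa/J^2+\delta)$ for an absolute constant $C_1$.*

The proof is in the appendix.

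### 2.4 Handling species that are clades

Order the leaves from left to right. Let $\beta(D)$ be the number of consecutive pairs lying in different species, and let $Y$ count those pairs with both leaves annotated. Following Frank [3], use the estimate $1+Y/p^2$, clipped to $[1,n]$.

Before clipping, its mean is $1+\beta(D)$. Its variance is at most $3\beta(D)/p^2$, because each pair overlaps at most two others. For a node-cut, $1+\beta(D)=k(D)$.

If $D$ is within VI distance $\delta$ of a node-cut $D'$, Lemma 1 gives $|\beta(D)-\beta(D')|\le2|F|$ and $|k(D)-k(D')|\le|F|$. The expected error is thus at most

$$\frac{\sqrt{3k(D)}}p\ \text{ for a node-cut},\qquad \frac{\sqrt{3n}}p+6\delta n\ \text{ within distance }\delta\text{ of one}.\tag{5}$$

### 2.5 Passing from counts to diversity

The species accumulation curve is

$$s(t)=\sum_{d\in D}\big(1-e^{-t|d|/n}\big).$$

It is the expected number of species in a Poisson number, with mean $t$, of uniform draws from the leaves.

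**Proposition 2.** *On every binary tree, $s(t)$ has an estimator $\hat s(t)$ with expected absolute error at most:*

1. *$t/\sqrt m$, if $t\le m$;*
2. *$\sqrt t+(t/m)\sqrt{3\min\{t,k(D)\}}$, if $t\ge m$ and $D$ is a node-cut;*
3. *$C_1\kappa t/J^2+2\sqrt t\,(e/(Jp_0))^{19J}$, if $t\ge m$ and $D$ has width at most $\kappa$, for any $0<p_0\le m/t$ and $1\le J\le1/p_0$.*

*Proof.* Put $q(t)=1-e^{-t/n}$, and lower the annotation rate to $q(m)$.

For part 1, give each annotated leaf an independent Poisson$(m/n)$ number of marks, conditioned to be positive. The totals $X_d$ for the species are independent Poisson variables with means $m|d|/n$. The estimator $\sum_d(1-(1-t/m)^{X_d})$ is unbiased. Each summand is $(t/m)$-Lipschitz in $X_d$, so the total variance is at most $t^2/m$.

For $t\ge m$, enlarge $A$ to a set $Q$ by adding each other leaf independently with probability $q(t-m)$. Then $Q$ contains each leaf independently with probability $q(t)$, and $\mathbb E|Q|\le t$. The number of species in $Q$ has mean $s(t)\le\min\{t,k(D)\}$ and variance at most $t$.

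Given $Q$, its leaves are annotated independently with probability $q(m)/q(t)\ge m/t$. Restricting to the binary tree induced by $Q$ preserves node-cuts and does not increase width. Apply (5) on that tree for part 2, or Proposition 1 at rate $p_0$ for part 3. If $|Q|\le1$, return $|Q|$. Averaging over $Q$ with Jensen's inequality gives the bounds. □

Integration by parts and Frullani's integral give

$$-x\ln x=\int_0^\infty\frac{1-e^{-tx}-x(1-e^{-t})}{t^2}\,dt.$$

Summing over species,

$$H(D)=\int_0^\infty\frac{s(t)-1+e^{-t}}{t^2}\,dt.\tag{6}$$

For at most $K$ species and target error $\varepsilon$, we estimate $H(D)$ by substituting $\hat s$ in (6) and integrating from $1/m$ to $4K/\varepsilon$.

## 3. Results and Discussion

For a class $\mathcal D$ of partitions of the leaves of $T$, define the normalized minimax error

$$\mathcal R(\mathcal D)=\inf_{\hat k}\ \sup_{D\in\mathcal D}\ \frac{\mathbb E|\hat k-k(D)|}{n}.$$

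Theorems 1 and 2 assume $n\ge n_0$ and $1\le m\le n/(C_0\ln n)$, for sufficiently large absolute constants $n_0$ and $C_0$. The implied constants in all three theorems are absolute. Proofs are in the appendix.

### 3.1 One error rate holds on every binary tree

**Theorem 1.** *Let $T$ be any binary tree, $\kappa\ge1$ an integer and $\delta\ge0$. Let $\mathcal D$ consist of the partitions within VI distance $\delta$ of a partition of width at most $\kappa$. Then*

$$\mathcal R(\mathcal D)=\Theta\Big(\min\Big\{1,\ \frac\kappa{\rho^2}+\delta\Big\}\Big),\qquad\rho=\frac{\ln n}{\ln(n/(m\ln n))}.$$

*A polynomial-time estimator that depends on neither $\kappa$ nor $\delta$ attains the upper bound.*

For connected species and $m=n^{\alpha}$, with fixed $0<\alpha<1$ and large $n$, the normalized error is of order $(1-\alpha)^2$. Every fixed accuracy therefore permits a polynomial saving, but no fixed $\alpha<1$ gives vanishing error.

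### 3.2 Clades need far fewer annotations

A *cherry* is a pair of sibling leaves.

**Theorem 2.** *Let $\mathcal D$ consist of the partitions within VI distance $\delta$ of a node-cut of a binary tree $T$. Then*

$$\mathcal R(\mathcal D)=O\big(\min\{1,\ \sqrt n/m+\delta\}\big).$$

*The matching lower bound holds if $T$ has at least $n/10$ cherries.*

Counting the clusters of the highest optimal cut, as in [7], does not attain these rates. That cut splits only ancestors of annotated leaves, so on a complete binary tree it has at most $1+|A|\log_2n$ clusters. For $m=o(n/\log n)$, it reports $o(n)$ species in expectation even when there are $n$.

### 3.3 A tree reduces the cost of estimating diversity

Let $m_{\rm conn}(K,\varepsilon)$ be the infimum of the $m$ for which, on every binary tree, some estimator has $\mathbb E|\hat H-H(D)|\le\varepsilon$ for all partitions into at most $K$ connected species. Define $m_{\rm cut}(K,\varepsilon)$ in the same way for node-cuts. The number of leaves is unrestricted.

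**Theorem 3.** *For every sufficiently small $\varepsilon>0$ and all $K\ge K_0(\varepsilon)$,*

$$m_{\rm conn}(K,\varepsilon)=K\exp\Big(-\Theta\big((\varepsilon\ln^2K)^{1/3}\big)\Big),$$

$$\Omega\big(\sqrt K/\varepsilon\big)\le m_{\rm cut}(K,\varepsilon)\le O\big(\sqrt K\ln(1/\varepsilon)/\varepsilon\big).$$

| Side information | Species count, error $\varepsilon n$ | Entropy, error $\varepsilon$ |
|---|---|---|
| None [4, 12, 14, 15] | $\Theta_\varepsilon(n/\log n)$ | $\Theta_\varepsilon(K/\log K)$ |
| Tree, connected species | $n^{1-\Theta(\sqrt\varepsilon)}$ | $K\exp(-\Theta((\varepsilon\ln^2K)^{1/3}))$ |
| Tree, clades | $\Theta_\varepsilon(\sqrt n)$ | $\Theta_\varepsilon(\sqrt K)$ |

Table 1: Annotations needed in the worst case, for small fixed $\varepsilon$ and large $n$ or $K$.

**Variations.** Proposition 2 also extends prediction beyond the $m\log m$ limit of [8]. Fix $\varepsilon\in(0,1)$ and $\kappa\ge1$, and let $m$ be large. For node-cuts, part 2 estimates $s(t)$ within $\varepsilon t$ for $m\le t\le\varepsilon^2m^2/4$. For width at most $\kappa$, part 3 does so for $m\le t\le m^{1+\gamma}$, where $\gamma$ is a small absolute constant times $\sqrt{\varepsilon/\kappa}$. To see this, take $p_0=m^{-\gamma}$ and $J=1/(100\gamma)$.

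**Limitations.** The results are asymptotic, and the constants are not tuned for practice. They assume uniformly random annotation. The error in the count is additive, which is unavoidable: one large species may conceal $\lfloor n/(10m)\rfloor$ singleton species, all of which escape annotation with probability at least $0.9$.

## 4. Conclusion

With few random annotations, the worst-case error in counting species on a binary tree is determined by the number of species sharing an edge and by the VI misfit. Connected species can be counted to fixed normalized accuracy with polynomially fewer annotations than are needed without a tree. The same estimator gives the optimal order of the exponent for their Shannon diversity. The case in which annotation favors well-studied species remains open.

## Appendix: Proofs of Proposition 1 and Theorems 1–3

### Proof of Proposition 1

Clipping cannot increase the error, so we analyze (3) directly.

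**Bias.** Consider a split of size $N\le J^2$. We have

$$\mathrm{Ch}_\ell(1+2/N)=\cosh\big(2\ell\,\mathrm{arsinh}\,N^{-1/2}\big)\ge\tfrac12e^{\ell/\sqrt N}\ge\tfrac12e^u.$$

Thus $|1-\phi_v|\le1$ on $[0,N]$, and $|1-\phi_v|\le\min\{1,2e^{-u}\}$ on $[1,N]$.

Let $X\sim\mathrm{Bin}(a,p)$ with $a\le N$. Since $\mathbb E\binom Xi=\binom aip^i$, Newton's formula gives $\mathbb Eg_v(X)=\phi_v(a)$. The two sides are annotated independently. A species with $a$ and $b$ leaves on them therefore contributes $\phi_v(a)\phi_v(b)$ in expectation. This is zero if $ab=0$, and within $6e^{-u}$ of one otherwise.

An ignored split causes bias $c_v$, which is less than $6c_ve^{-(J^2/N_v)^{1/4}}$. By (2), the total bias is at most the first term of (4).

**Variance.** V. A. Markov's inequality [10] implies that a polynomial $f$ of degree $\ell$ with $|f|\le1$ on $[0,N]$ satisfies, on that interval,

$$|f^{(i)}|\le\frac{(2\ell^2/N)^i}{1\cdot3\cdots(2i-1)}.$$

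Apply this to $1-\phi_v$. Since $\Delta^i\phi_v(0)$ is a value of $\phi_v^{(i)}$ on $[0,i]$, we obtain $|\Delta^i\phi_v(0)|\le(2\ell^2/N)^i/i!$ for $1\le i\le\min\{\ell,N\}$. Also,

$$\mathbb E\binom Xi^2\le\mathbb E\Big[\binom Xi2^X\Big]=\binom ai(2p)^i(1+p)^{a-i}\le\frac{(2Np)^ie^{Np}}{i!}.$$

The triangle inequality in $L^2$ now gives

$$\|g_v(X)\|_2\le e^{Np/2}\sum_{i=1}^{\ell}\Big(\frac{8\ell}{Np}\Big)^{i/2}\Big(\frac{\ell^i}{i!}\Big)^{3/2}.$$

Here $u\ge1$, $N=J^2/u^4$, $\ell\le2J/u$, $Np\le J$ and $\ell^i/i!\le e^\ell$. Hence

$$\|g_v(X)\|_2\le2J\,e^{7J/2}\Big(\frac{16u^3}{Jp}\Big)^{J/u}\le\Big(\frac e{Jp}\Big)^{9J},$$

using $2J\le e^J$ and $(16u^3)^{1/u}\le e^4$.

Each product in (3) thus has $L^2$ norm at most $(e/(Jp))^{18J}$. Group the splits by the maximal piece of size at most $J^2$ that contains them. In one group, the number of products that can be nonzero is at most $\sum c_v\le J^2\le e^J$. There are at most $n$ groups, and they are independent. The standard deviation is therefore at most the second term of (4).

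**Width and misfit.** Take $F$ from Lemma 1, and let $c_v'$ be the value of $c_v$ after deleting $F$. Then $c_v'\le\min\{c_v,\kappa\}$. Moreover $\sum_v(c_v-c_v')\le|F|$, because a nonempty set of $s$ leaves is counted at $s-1$ splits. Finally, (1) with $x=J^2(3/2)^i$ gives

$$\sum_ve^{-(J^2/N_v)^{1/4}}\le\frac n{J^2}\sum_{i\in\mathbb Z}(2/3)^i\exp\big(-(2/3)^{(i+1)/4}\big)=O(n/J^2).$$

So the first term of (4) is at most $O(\kappa n/J^2)+12\delta n$. □

### Three lemmas for the lower bounds

The first lemma is the standard reduction from estimation to testing.

**Lemma 2.** *Let $f$ be a real function of $D$. Suppose two priors each give probability at least $0.9$ to $\mathcal D$. Suppose their means of $f$ differ by at least $G>0$, their standard deviations of $f$ are at most $G/20$, and their laws of the observations are within total variation distance $1/4$. Then the minimax expected error for $f$ over $\mathcal D$ is at least $G/40$.*

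*Proof.* Given an estimator with smaller error, choose the prior whose mean is nearer to the estimate. Under either prior, a mistake requires one of three events: $D\notin\mathcal D$; $D\in\mathcal D$ and $|\hat f-f|\ge G/4$; or $|f-\mathbb Ef|\ge G/4$. By the Markov and Chebyshev inequalities, this has probability at most $0.1+0.1+0.04$. But the two error probabilities of any test sum to at least $3/4$. □

**Lemma 3.** *There is an absolute constant $W\ge1$ such that, for every integer $J\ge2$, the set $Z=\{0,1,4,9,\dots,J^2\}\cup\{2,3\}$ carries real weights $w$ with $w(0)=1$ and*

$$\sum_zw(z)z^i=0\quad(0\le i\le J),\qquad\sum_z|w(z)|(1+z)\ln(e+z)\le W.$$

*Proof.* Take $w(z)$ proportional to $1/\prod_{z'\in Z\setminus\{z\}}(z-z')$. These are the coefficients of a divided difference of order $J+2$, so the moment identities hold. Normalizing to $w(0)=1$ gives, for $1\le i\le J$,

$$|w(i^2)|=\frac{(J!)^2}{(J-i)!\,(J+i)!}\cdot\frac{12}{|(i^2-2)(i^2-3)|}=O(i^{-4}).$$

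The remaining weights are

$$|w(2)|=3\prod_{i=1}^J\frac{i^2}{|i^2-2|},\qquad |w(3)|=2\prod_{i=1}^J\frac{i^2}{|i^2-3|}.$$

Both are bounded because the infinite products converge. The last sum in the lemma is thus $O(1+\sum_ii^{-2}\ln(e+i^2))=O(1)$. □

Write $w_+$ and $w_-$ for the positive and negative parts of $w$.

**Hidden sets.** Fix integers $r\ge1$ and $J\ge2$ with $n>3rJ^2$. The *blocks* are the maximal pieces of size at most $3rJ^2$ in the recursion of Section 2.2. They are disjoint subtrees covering all the leaves, and each has size greater than $rJ^2$.

Given a law $\nu$ on $Z$, generate a *hidden set* $S$ in a block of size $N$ as follows. Draw $z\sim\nu$, then include each leaf of the block independently with probability $\theta=rz/N\le1$.

For a binomial variable $X$ with mean $\lambda$, we have $\mathbb E[X\ln X]=\lambda\,\mathbb E\ln(1+X')$, where $X'$ has one trial fewer. Jensen's inequality therefore gives

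$$rz\ln(rz)\le\mathbb E\big[\,|S|\ln|S|\;\big|\;z\big]\le rz\ln(1+rz)\le rz\ln(rz)+1,\tag{7}$$

with $0\ln0=0$.

**Lemma 4.** *Suppose $\xi=6erJp\le1/2$. If $\nu_+$ and $\nu_-$ have equal moments of orders $1,\dots,J$, then the total variation distance between the resulting laws of $S\cap A$ given $A$ has expectation at most $\xi^J$. If only orders $2,\dots,J$ agree, the same holds after merging all outcomes of size at most one.*

*Proof.* Let $B$ be the set of annotated leaves in the block. For $Y\subseteq B$,

$$\Pr(S\cap A=Y\mid A)=\sum_{Y\subseteq Y'\subseteq B}(-1)^{|Y'\setminus Y|}\,\mathbb E\theta^{|Y'|}.$$

Sum the absolute differences of these probabilities over all $Y$ in the first case, and over $|Y|\ge2$ in the second. In either case the sum bounds the required distance, and the terms with $|Y'|\le J$ cancel. The sum is therefore at most $\sum_{i>J}2^i\binom{|B|}i$. Its expectation is at most

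$$\sum_{i>J}\frac{(2Np)^i}{i!}\le\sum_{i>J}\xi^i\le\xi^J.\qquad\square$$

### Proof of Theorem 1

Put $y=\ln(n/(m\ln n))\ge\ln C_0\ge1$. Then $p=e^{-y}/\ln n$ and $1\le\rho=(\ln n)/y\le\ln n$.

**Upper bound.** Set $J=\rho/1000$. If $J<1$, any answer in $[1,n]$ meets the bound. Otherwise $Jp=e^{-y}/(1000y)\le1$ and $\ln(e/(Jp))\le10y$. The second term of (4) is then at most $n^{0.69}=O(n/\rho^2)$. Proposition 1 and clipping give the result.

**Two priors.** Take $J=\lceil6\rho\rceil$ and $r=\lceil\ln(4W)\rceil$. Normalize $w_\pm$, which have the same total mass in $[1,W]$, to probability laws $\nu_\pm$. These laws agree in their first $J$ moments and have mean at most $W$. They satisfy $\nu_+(0)\ge1/W$ and $\nu_-(0)=0$.

Let $h_0=\lceil J^2/(4W^2)\rceil\le J^2$, and let $1\le h\le h_0$. Choose $b\ge n^{1/3}$ blocks, and in each draw independent hidden sets $S_1,\dots,S_h$. Each nonempty set $S_i\setminus(S_1\cup\dots\cup S_{i-1})$ is a species. All other leaves are singleton species. The resulting partition has width at most $h$.

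We check the conditions of Lemma 2 for $f=k$.

*Observations.* For large $C_0$,

$$\xi\le42er\,e^{-y}/y\le e^{-y/2}\le1/2,$$

so $\xi^J\le n^{-3}$. The observations are determined by $A$ and its intersections with the $hb\le n$ hidden sets. Given $A$, these intersections are independent. By Lemma 4, the two laws of the observations are within distance $n^{-2}$.

*Means.* A chosen block of size $N$ has $N(1-\mathbb E\theta)^h$ uncovered leaves in expectation, under either prior. Under $\nu_+$, the set $S_i$ yields a species with probability at most $1-1/W$.

Under $\nu_-$, the set $S_i$ is empty with probability at most $e^{-r}\le1/(4W)$. Given that it is nonempty, its first leaf lies in an earlier set with probability at most

$$(h-1)\,\mathbb E\theta\le(h-1)W/J^2\le1/(4W).$$

It therefore yields a species with probability at least $1-1/(2W)$. The means of $k(D)$ differ by at least $G=hb/(2W)$.

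*Fluctuations.* Blocks are independent, so the standard deviation of $k(D)$ is at most $3rJ^2\sqrt b$. This is at most $G/20$ for large $n$, since $J\le7\ln n$ and $b\ge n^{1/3}$.

Hence $\mathcal R(\mathcal D)=\Omega(hb/n)$ whenever both priors give $\mathcal D$ probability at least $0.9$.

**Dependence on $\kappa$.** Take $h=\min\{\kappa,h_0\}$ and use all the blocks, so that $b\ge n/(3rJ^2)$. Both priors are supported on $\mathcal D$. We obtain $\mathcal R(\mathcal D)=\Omega(\min\{1,\kappa/\rho^2\})$.

**Dependence on $\delta$.** Suppose $n^{-1/2}\le\delta\le1$. Take $h=h_0$ and

$$b=\Big\lfloor\frac{\delta n}{10r^2WJ^2}\Big\rfloor.$$

This many blocks exist, $b\ge n^{1/3}$ for large $n$, and $hb=\Omega(\delta n)$. Let $D_0$ be the partition into singletons. By (7) and Lemma 3,

$$\mathbb E\,VI(D,D_0)=\frac1n\,\mathbb E\sum_{d}|d|\ln|d|\le\frac{hb\,r^2W}n\le\frac\delta{10}.$$

Each prior therefore gives probability at least $0.9$ to $VI(D,D_0)\le\delta$. It follows that

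$$\mathcal R\big(\{D:VI(D,D_0)\le\delta\}\big)=\Omega(\min\{1,\delta\})\qquad(\delta\ge n^{-1/2}),\tag{8}$$

where the case $\delta>1$ follows by inclusion. This class is contained in $\mathcal D$. For $\delta<n^{-1/2}$, the term $\kappa/\rho^2\ge1/\ln^2n$ already dominates $\delta$. □

### Proof of Theorem 2

The upper bound follows from (5) and clipping.

For the lower bound, let $\chi\ge n/10$ be the number of cherries, and set

$$\tau=\tfrac1{20}\min\{1,\ 1/(p\sqrt\chi)\}.$$

Under the two priors, each cherry independently forms one species with probability $1/2+\tau$ or $1/2-\tau$. All other leaves are singletons. Every resulting partition is a node-cut.

The means of $k(D)$ differ by $G=\frac1{10}\min\{\chi,\sqrt\chi/p\}$. The standard deviations are at most $\sqrt\chi/2$, which is at most $G/20$ for large $n$.

A cherry is informative only when both its leaves are annotated. The Kullback–Leibler divergence between the laws of the observations is therefore

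$$\chi p^2\cdot2\tau\ln\frac{1+2\tau}{1-2\tau}\le9\chi p^2\tau^2\le\frac9{400}.$$

Pinsker's inequality and Lemma 2 give $\mathcal R(\mathcal D)=\Omega(\min\{1,\sqrt n/m\})$.

Since $D_0$ is a node-cut, (8) supplies the term $\delta$ when $\delta\ge n^{-1/2}$. Smaller $\delta$ is dominated by $\sqrt n/m$. □

### Proof of Theorem 3

Throughout, $\varepsilon$ is fixed and $K\to\infty$.

**Upper bounds.** Let $t_1=4K/\varepsilon$. The numerator in (6) lies between $0$ and $\min\{t^2/2,K\}$. Truncating the integral to $[1/m,t_1]$ thus costs at most $1/(2m)+\varepsilon/4$. By part 1 of Proposition 2, the range $[1/m,m]$ contributes expected error at most $2(\ln m)/\sqrt m$. Both choices of $m$ below tend to infinity and are less than $t_1$. It therefore suffices to bound the error from $[m,t_1]$ by $\varepsilon/2+o(1)$.

For node-cuts, part 2 bounds this error by

$$\frac2{\sqrt m}+\frac{\sqrt{3K}}m\Big(2+\ln\frac4\varepsilon\Big).$$

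Taking $m$ to be a large constant times $\sqrt K\ln(1/\varepsilon)/\varepsilon$ suffices.

For connected species, take

$$y=a(\varepsilon\ln^2K)^{1/3},\qquad m=Ke^{-y},\qquad p_0=e^{-2y},\qquad J=\frac{\ln K}{228y}.$$

For large $K$, we have $p_0\le m/t_1$, $1\le J\le1/p_0$ and $(e/(Jp_0))^{19J}\le e^{57Jy}=K^{1/4}$. Part 3 bounds the error by

$$\frac{C_1}{J^2}\ln\frac{t_1}m+\frac{4K^{1/4}}{\sqrt m}\le\frac{2C_1y}{J^2}+o(1)=2\cdot228^2C_1a^3\varepsilon+o(1).$$

A sufficiently small absolute constant $a$ suffices.

**Lower bound for node-cuts.** Take a tree with $n=K$ leaves and $\lfloor K/2\rfloor$ cherries. Under the priors in the proof of Theorem 2,

$$H(D)=\ln n-\frac{2\ln2}{n}\big(n-k(D)\big).$$

At $m=c\sqrt K/\varepsilon$, that proof gives error $\Omega(\min\{1,\varepsilon/c\})$. This exceeds $\varepsilon$ when $c$ and $\varepsilon$ are below suitable absolute constants.

**Lower bound for connected species.** Take any binary tree with $n=K$ leaves, and set

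$$y=a'(\varepsilon\ln^2K)^{1/3},\qquad p=e^{-y},\qquad J=\Big\lceil\frac{6\ln K}y\Big\rceil,\qquad r=\lceil e^{y/4}\rceil.$$

Then $rJ^2=K^{o(1)}$. For large $K$, we also have $\xi\le e^{-y/2}\le1/2$, so $\xi^J\le K^{-3}$.

Define $\nu_\pm(z)=w_\pm(z)/(Wz)$ for $z\ne0$, and put the remaining mass at zero. By Lemma 3, these are probability laws whose moments of orders $2,\dots,J$ agree, and

$$\mathbb E_-z-\mathbb E_+z=1/W,\qquad0\le\mathbb E_\pm[z\ln z]\le1.$$

Draw one hidden set $S$ in each block, independently, and make it a species if it is nonempty. Make all other leaves singletons. The species are connected, and there are at most $K$ of them.

A hidden set with at most one annotated leaf looks exactly like a collection of singletons. The second part of Lemma 4 therefore puts the two laws of the observations within distance $K^{-2}$.

By (7), $\mathbb E[|S|\ln|S|]$ lies between $r\ln r\cdot\mathbb Ez$ and $r\ln r\cdot\mathbb Ez+r+1$. For large $K$, its values under $\nu_-$ and $\nu_+$ thus differ by at least

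$$\frac{r\ln r}W-r-1\ge\frac{ry}{8W}.$$

We have $H(D)=\ln n-n^{-1}\sum_{\text{blocks}}|S|\ln|S|$, and there are at least $n/(3rJ^2)$ blocks. Since $J\le7(\ln K)/y$, the mean entropies differ by at least

$$G=\frac y{24WJ^2}\ge\frac{(a')^3\varepsilon}{1176W}.$$

By independence of the blocks, the standard deviations are at most $K^{-1/2+o(1)}$. Lemma 2 gives error at least $G/40$, which exceeds $\varepsilon$ for a sufficiently large absolute constant $a'$. Thus $m=Ke^{-y}$ annotations do not suffice.

In both lower bounds, smaller values of $m$ also fail, because annotations can be discarded. □
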